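\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\top}
\newcommand{\cO}{\mathcal{O}_K}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\GL}{\operatorname{GL}}

\title{Exact cospectrality probabilities by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 15A21, 15B36, 11C20}
\keywords{Cospectral, orthogonal matrix, algebraic number field, random
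integral matrix, Smith ideals, Gaussian elimination}

\begin{document}

\begin{abstract}
Fix an orthogonal matrix $Q$ of level $\ell$ over a number field, and let $X$
be an integral symmetric matrix that is uniformly distributed modulo $\ell^2$.
Van Werde expressed the probability that $Q^{\T}XQ$ is integral through the
Smith ideals of $\ell Q$. We give a short, elementary proof of his formula. At
each prime, Gaussian elimination turns integrality into a triangular system of
congruences, whose solutions can be counted one entry at a time.

The same system gives an upper bound, for a fixed orthogonal matrix and one
prime at a time, when the upper-triangular entries of $X$ are independent but
not uniform.
\end{abstract}

\maketitle

\section{Introduction}

How much does a spectrum reveal about the object that produced it? For graphs,
the question goes back to G\"unthard and Primas \cite{GP}, and Haemers
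conjectured that the adjacency spectrum identifies almost every graph
\cite{Haemers}. Real symmetric matrices are cospectral exactly when an
orthogonal matrix conjugates one into the other. A basic quantity is therefore
the probability that a given orthogonal matrix $Q$ sends a random integral
symmetric matrix $X$ to an integral matrix $Q^{\T}XQ$.

Van Werde \cite{VW} computed this probability over every number field, for $X$
uniform modulo the square of the denominator of $Q$. His proof diagonalizes a
multiple of $Q$ over a finite quotient ring. The formula, however, involves
ideals defined by minors, and the zero divisors of the quotient prevent one
from simply dividing these ideals there. He bridges the gap with cokernels, the
structure theory of modules over principal ideal rings, and Fitting ideals.

The purpose of this note is to prove the same theorem by Gaussian elimination.
We stay in the number field, fix a prime, and always pivot on an entry of least
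valuation. The valuations of the pivots can be read off from the minors, so
there is no gap to bridge. Moreover, the elimination is triangular, so each
integrality condition can be solved for its own entry of $X$. Apart from the
Cauchy--Binet formula, we need only the basic arithmetic of ideals.

\subsubsection*{Outline}
The formula is stated in Section~\ref{sec:formula} and a bound for non-uniform
entries in Section~\ref{sec:application}. Section~\ref{sec:related} describes
earlier work. Sections~\ref{sec:proof} and~\ref{sec:proofapp} contain the
proofs.

\subsection{Exact formula}\label{sec:formula}
Throughout, $K$ is a number field with ring of integers $\cO$, and
$\cN(\mathfrak a):=\#(\cO/\mathfrak a)$ is the norm of a nonzero ideal. We call
$Q\in K^{n\times n}$ \emph{orthogonal} if $Q^{\T}Q$ is the identity matrix.

\begin{definition}
Among the positive integers $\ell$ for which $\ell Q$ has entries in $\cO$, the
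smallest is called the \emph{level} of $Q$.
\end{definition}

\begin{definition}
For $G\in\cO^{n\times n}$ with $\det G\neq0$, let $\fD_k$ be the ideal
generated by its $k\times k$ minors, and put $\fD_0:=\cO$. The \emph{Smith
ideals} of $G$ are $\fd_k:=\fD_k\fD_{k-1}^{-1}$ for $1\le k\le n$.
\end{definition}

Laplace expansion gives $0\ne\fD_k\subseteq\fD_{k-1}$, so each $\fd_k$ is a
nonzero ideal of $\cO$.

\begin{theorem}[Van Werde {\cite[Theorem 1.3]{VW}}]\label{thm:main}
Suppose that $Q\in K^{n\times n}$ is orthogonal of level $\ell$, and write
$\fd_1,\ldots,\fd_n$ for the Smith ideals of $\ell Q$. If
$X\in\cO^{n\times n}$ is a random symmetric matrix for which the residues
$X_{i,j}\bmod \ell^2\cO$ with $i\le j$ are independent and uniform, then
\begin{equation}\label{eq:main}
\bbP\bigl(Q^{\T}XQ\in\cO^{n\times n}\bigr)
=\prod_{i=1}^{\lfloor n/2\rfloor}\prod_{j=i}^{n-i}
\frac{\cN(\fd_i\fd_j)}{\cN(\ell^2\cO)}.
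\end{equation}
\end{theorem}

The product runs over the upper-triangular positions that lie strictly above
the antidiagonal,
\[
S:=\{(i,j):1\le i\le j,\ i+j\le n\}.
\]
The proof explains this shape. At each prime, after a relabeling of the
coordinates, the upper-triangular entries outside $S$ are free. Each entry in
$S$ then has to lie in one residue class, determined by the entries with a
larger index sum.

\begin{example}
Take $K=\bbQ$ and the following orthogonal matrix of level $3$:
\[
Q=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}
=\begin{pmatrix}1&0&0\\2&1&0\\2&2&1\end{pmatrix}
\begin{pmatrix}1/3&0&0\\0&-1&0\\0&0&3\end{pmatrix}
\begin{pmatrix}1&2&2\\0&1&2\\0&0&1\end{pmatrix}.
\]
The factorization shows that $Q^{\T}XQ$ is integral if and only if
\begin{align*}
X_{1,2}&\equiv X_{1,3}+X_{2,2}-X_{3,3}\pmod 3,\\
X_{1,1}&\equiv-4(X_{1,2}+X_{1,3}+X_{2,2}+2X_{2,3}+X_{3,3})\pmod 9.
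\end{align*}
For $X$ uniform modulo $9$, the probability is $\frac13\cdot\frac19$. This
matches \eqref{eq:main}, as the Smith ideals of $3Q$ are generated by $1$, $3$
and $9$.
\end{example}

\subsection{Application to non-uniform entries}\label{sec:application}
The congruences do not depend on the law of $X$, so they also give bounds for
other distributions. We write $v_\fp$ for the valuation at a nonzero prime
ideal $\fp\subseteq\cO$.

\begin{corollary}\label{cor:nonuniform}
Let $Q$, $\ell$ and $\fd_i$ be as in Theorem~\ref{thm:main} with $n\ge2$, and
fix a nonzero prime ideal $\fp$. Let $X\in\cO^{n\times n}$ be a random
symmetric matrix with independent upper-triangular entries, and set
\[
\rho(e):=\max_{i<j}\,\max_{c\in\cO}\,\bbP(X_{i,j}\equiv c\bmod\fp^e).
\]
If $r$ is the number of indices $i$ with $v_\fp(\fd_i)<v_\fp(\ell)$, then
\begin{equation}\label{eq:nonuniform}
\bbP\bigl(Q^{\T}XQ\in\cO^{n\times n}\bigr)
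\le\prod_{(i,j)\in S,\ i<j}
\rho\bigl(v_\fp(\ell^2)-v_\fp(\fd_i\fd_j)\bigr)
\le\rho(1)^{\binom r2+r(n-2r)}.
\end{equation}
\end{corollary}

The diagonal of $X$ may be deterministic. For example, the bound applies with
$\rho(1)=1/2$ to the adjacency matrix of a uniformly random graph. Van Werde
asked whether the Smith normal form can be used in bounds for non-uniform
entries \cite[Section 1.3]{VW}. Corollary~\ref{cor:nonuniform} gives such a
bound for a single $Q$. We do not address the union bound over $Q$ that would
be needed to rule out cospectral mates.

\subsection{Related work}\label{sec:related}
Theorem~\ref{thm:main} is due to Van Werde \cite{VW}, as is the plan of
factoring $Q$ and using orthogonality to discard the conditions outside $S$.
Our contribution is the simpler proof and Corollary~\ref{cor:nonuniform}.
Lemmas~\ref{lem:pivot} and~\ref{lem:valuations} below replace the Smith normal
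form over $\cO/\ell^2\cO$, the computation with complementary minors, and the
module theory in \cite[Lemmas 2.5--2.7 and Appendix A]{VW}. Triangularity
replaces the invariance of the uniform law in \cite[Lemma 2.1]{VW}, which is
why non-uniform entries can be treated. We do not revisit the variants for
non-orthogonal matrices and other ensembles given in \cite{VW}.

The individual tools are classical. Pivoting on an entry of least valuation is
the usual way to compute a Smith normal form over a discrete valuation ring;
see Caruso \cite{Caruso} and Kulkarni \cite{Kulkarni}. For $K=\bbQ$, Zou
\cite[Lemma 2.1]{Zou} proved that the invariant factors of $\ell Q$ satisfy
$d_id_{n+1-i}=\ell^2$ by comparing $Q^{-1}$ with $Q^{\T}$. The second identity
in Lemma~\ref{lem:valuations} is his argument, carried out at one prime.
Solving a linear system for one independent coordinate at a time is the idea
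behind Odlyzko's bound on the number of sign vectors in a subspace
\cite{Odlyzko}.

For random graphs, Wang and Zhao \cite{WZ} bounded the probability of
integrality when $Q$ is rational of fixed level, using the sparsity of such
matrices. Xiang \cite{Xiang} has since shown that almost all graphs are
determined by their generalized spectrum. That work, like Van Werde's study of
cospectral mates over number fields \cite{VW2}, examines denominators prime by
prime. None of these results is used below.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a nonzero prime ideal $\fp\subseteq\cO$. Put $v:=v_\fp$ and
$R:=\{x\in K:v(x)\ge0\}$. We use the following textbook facts
\cite[Chapter I, \S\S3, 6, 11]{Neukirch}. The ring $\cO$ is the intersection of
the rings $R$ over all $\fp$. The valuation of an ideal is the least valuation
in any set of generators. The natural map $\cO/\fp^e\to R/\fp^eR$ is bijective
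for $e\ge0$. Finally, a nonzero ideal $\mathfrak a$ satisfies
$\cO/\mathfrak a\cong\prod_\fp\cO/\fp^{v_\fp(\mathfrak a)}$ by the Chinese
remainder theorem, and its norm is $\prod_\fp\cN(\fp)^{v_\fp(\mathfrak a)}$.

\begin{lemma}\label{lem:pivot}
After a permutation of its rows, every $Q\in\GL_n(K)$ factors as $Q=LDV$, where
$L\in R^{n\times n}$ is lower triangular with ones on the diagonal,
$V\in\GL_n(R)$, and $D$ is diagonal with diagonal entries of valuations
$a_1\le\cdots\le a_n$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Column permutations can be
absorbed in $V$, so we may move an entry $d$ of least valuation to the top left
corner. Then
\[
Q=\begin{pmatrix}d&dw^{\T}\\ du&duw^{\T}+B\end{pmatrix}
\]
with $u,w\in R^{n-1}$ and with $B$ having entries in $dR$. Since
$\det Q=d\det B$, induction gives $B=L'D'V'$ after a permutation of the last
$n-1$ rows of $Q$, which also permutes the entries of $u$. Thus
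\[
Q=\begin{pmatrix}1&0\\u&L'\end{pmatrix}
\begin{pmatrix}d&0\\0&D'\end{pmatrix}
\begin{pmatrix}1&w^{\T}\\0&V'\end{pmatrix}.
\]
The valuations are in order because $D'=(L')^{-1}B(V')^{-1}$ has entries in
$dR$.
\end{proof}

Now let $Q$ be orthogonal of level $\ell$. Permuting the rows of $Q$, and the
rows and columns of $X$ in the same way, changes neither $Q^{\T}XQ$ nor the
Smith ideals, and preserves all assumptions. While working at $\fp$, we may
therefore assume that $Q=LDV$.

\begin{lemma}\label{lem:valuations}
For $1\le k\le n$ we have $a_k=v(\fd_k)-v(\ell)$ and $a_k=-a_{n+1-k}$.
\end{lemma}

\begin{proof}
Let $m_k(A)$ be the least valuation of a $k\times k$ minor of $A$. By
Cauchy--Binet, multiplying $A$ on either side by a matrix over $R$ cannot
decrease $m_k(A)$. Multiplying by an element of $\GL_n(R)$ hence leaves it
unchanged. It follows that
\begin{align*}
m_k(Q)&=m_k(D)=a_1+\cdots+a_k,\\
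m_k(Q^{-1})&=m_k(D^{-1})=-(a_n+\cdots+a_{n+1-k}).
\end{align*}
Both quantities equal $v(\fD_k)-kv(\ell)$: the first by the definition of
$\fD_k$, and the second because $Q^{-1}=Q^{\T}$ has the same minors as $Q$.
Take successive differences in $k$.
\end{proof}

Set $e_{i,j}:=-a_i-a_j=v(\ell^2)-v(\fd_i\fd_j)$. Since the $a_j$ are
nondecreasing and $a_{n+1-i}=-a_i$, we have
\begin{equation}\label{eq:signs}
0\le e_{i,j}\le v(\ell^2)\ \text{ if }i+j\le n,
\qquad e_{i,j}\le0\ \text{ if }i+j>n.
\end{equation}

\begin{lemma}\label{lem:triangular}
A symmetric matrix $X\in\cO^{n\times n}$ satisfies $Q^{\T}XQ\in R^{n\times n}$
if and only if
\begin{equation}\label{eq:system}
X_{i,j}+Z_{i,j}\equiv0\bmod\fp^{e_{i,j}}R\qquad\text{for all }(i,j)\in S,
\end{equation}
where $Z_{i,j}$ is a fixed $R$-linear combination of the entries $X_{k,m}$ with
$k+m>i+j$.
\end{lemma}

\begin{proof}
Put $Y:=L^{\T}XL\in R^{n\times n}$. As $V\in\GL_n(R)$, the matrix
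$Q^{\T}XQ=V^{\T}(DYD)V$ has entries in $R$ exactly when $DYD$ does, that is,
when $v(Y_{i,j})\ge e_{i,j}$ for all $i\le j$. By \eqref{eq:signs}, this is
automatic outside $S$. The shape of $L$ gives
\[
Y_{i,j}=\sum_{k\ge i}\sum_{m\ge j}L_{k,i}L_{m,j}X_{k,m},
\]
in which the term $(k,m)=(i,j)$ is $X_{i,j}$ and all others have $k+m>i+j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $E_\fp$ be the event that $Q^{\T}XQ\in R^{n\times n}$. By \eqref{eq:signs},
the system \eqref{eq:system} involves only the residues of the entries of $X$
modulo $\fp^{v(\ell^2)}$, which are independent and uniform in the upper
triangle. Reveal these residues in order of decreasing $i+j$, breaking ties
arbitrarily. When we reach $(i,j)\in S$, the residue of $Z_{i,j}$ is known, and
\eqref{eq:system} asks that $X_{i,j}$ lie in one specified class of
$\cO/\fp^{e_{i,j}}$. This has conditional probability $\cN(\fp)^{-e_{i,j}}$.
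Hence
\begin{equation}\label{eq:local}
\bbP(E_\fp)=\prod_{(i,j)\in S}\cN(\fp)^{v_\fp(\fd_i\fd_j)-v_\fp(\ell^2)}.
\end{equation}

The matrix $Q^{\T}XQ$ is integral if and only if $E_\fp$ occurs for every
$\fp$. This event is certain if $\fp\nmid\ell$, and in general it depends only
on $X\bmod\fp^{v_\fp(\ell^2)}$. The events $E_\fp$ are therefore independent by
the Chinese remainder theorem. Multiplying \eqref{eq:local} over all $\fp$
gives \eqref{eq:main}.
\end{proof}

\section{Proof for the application to non-uniform entries}\label{sec:proofapp}

\begin{proof}[Proof of Corollary \ref{cor:nonuniform}]
The relabeling in Section~\ref{sec:proof} does not change $\rho$, and
integrality of $Q^{\T}XQ$ implies \eqref{eq:system}. Reveal the
upper-triangular entries of $X$ in order of decreasing $i+j$. For $(i,j)\in S$
with $i<j$, the corresponding congruence has conditional probability at most
$\rho(e_{i,j})$. Ignoring the diagonal congruences gives the first inequality
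in \eqref{eq:nonuniform}.

By Lemma~\ref{lem:valuations}, we have $2r\le n$, with $a_i<0$ for $i\le r$ and
$a_j\le0$ for $j\le n-r$. There are $\binom r2+r(n-2r)$ pairs with $i\le r$ and
$i<j\le n-r$. Each lies in $S$ and has $e_{i,j}\ge1$, so that
$\rho(e_{i,j})\le\rho(1)$. All remaining factors are at most one, which gives
the second inequality.
\end{proof}

\end{document}
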